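# Recurrent Graph Neural Networks and the Gap Between Monotone and Positive Fixpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflueger, Tena Cucala, and Kostylev proved that, relative to a local fixpoint logic, recurrent graph neural networks realise exactly the node classifiers of MMFP(GML⁻). This is two-way graded modal logic with least fixpoints of formulas that are monotone on finite structures. One would like to replace this semantic condition by syntactic positivity, and the theorem is sometimes quoted in that form. We show that this improvement is impossible. We construct an MMFP(GML⁻) formula, over one unary and two binary predicates, whose classifier on finite structures is not defined by any monadic second-order formula evaluated on the tree unravelling. It is therefore beyond the two-way graded μ-calculus. We then prove that it is also beyond parameter-free monadic least fixpoint logic, even with unrestricted first-order quantifiers, and we transfer this separation to undirected node-labelled graphs. Consequently, the Gurevich–Shelah theorem, which equates monotone and positive fixpoints on finite structures, fails for parameter-free monadic fixpoints.

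## Introduction

Logical characterisations of graph neural networks (*GNNs*) fix a base logic and identify the formulas whose node classifiers a network can realise. For GNNs of fixed depth and first-order logic (*FOL*), the answer is graded modal logic (Barceló et al. 2020). Pflueger, Tena Cucala, and Kostylev (2024) extended this programme to *recurrent GNNs* (*RecGNNs*) and *graph-size GNNs* (*GSGNNs*). Their base logic is LocMMFP, the local fragment of parameter-free monadic monotone fixpoint logic (*MMFP*). For both architectures, their answer is the modal fragment MMFP(GML⁻).

This answer has an unusual feature: a formula may be iterated whenever it is *monotone* on finite structures. The μ-calculus instead requires the fixpoint variable to occur *positively*, which can be checked by inspection. Later accounts describe the characterising logic simply as the graded μ-calculus (Ahvonen et al. 2024; Bollen et al. 2025). We ask whether the characterisation can be strengthened to a logic with positive fixpoints.

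Earlier work suggests that it can. There are FOL formulas that are monotone on finite structures and have no positive equivalent (Ajtai and Gurevich 1987; Kuperberg 2021), but their fixpoints add nothing to least fixpoint logic of unbounded arity (Gurevich and Shelah 1986). In the ordinary μ-calculus, monotone formulas have positive equivalents (D'Agostino and Hollenberg 2000); see Dvorkin (2026) for other modal logics. Moreover, the μ-calculus contains every property of monadic second-order logic (*MSO*) that is invariant under ordinary bisimulation (Janin and Walukiewicz 1996), even on finite structures (Colcombet, Doumane, and Kuperberg 2025). The closest separation we know concerns inflationary modal fixpoints (Dawar, Grädel, and Kreutzer 2004). These iterate non-monotone formulas and are not contained in MSO, whereas MMFP(GML⁻) is.

Our first contribution is a classifier, Activation, that is definable in MMFP(GML⁻) but is not *regular*: no MSO formula computes it from the tree unravelling of the input. This excludes the two-way graded μ-calculus, parity tree automata, and the variant of MMFP(GML⁻) that demands monotonicity on infinite structures as well. The formula counts only up to two and has two levels of fixpoints. One level would not suffice.

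Our second contribution concerns parameter-free monadic least fixpoint logic (*MLFP*), the positive fragment of MMFP. We prove that every MLFP classifier realised by a RecGNN is regular. Hence MMFP is strictly more expressive than MLFP on finite structures, and the characterisation above fails with MLFP as the base logic, because its *target* logic is then too strong.

Our third contribution transfers the separation from MLFP to undirected node-labelled graphs. All these results concern parameter-free fixpoints, as in the original characterisation, which remains valid as stated.

## GNNs and Fixpoint Logics

This section fixes notation and states the two theorems on which we build.

**Structures.** A signature $\sigma$ consists of finitely many unary and binary predicates. Structures $\mathfrak A,\mathfrak B,\ldots$ have countable universes $A,B,\ldots$. A *classifier* maps each *finite* structure to a subset of its universe.

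Each binary predicate $R$ has a converse $\bar R$, and both are called *directions*. A *bisimulation* relates elements that satisfy the same unary predicates and whose neighbours, in each direction, can be matched bijectively within the relation. A *covering* is a map whose graph is a bisimulation. Distances are measured along edges in either direction.

**Logics.** MMFP extends FOL with least fixpoints $[\mathbf{lfp}_{U,y}\varphi](x)$. Here $U$ is unary, $y$ is the only free first-order variable of $\varphi$, and $\varphi$ is monotone in $U$ on all finite structures. We use three fragments.

- In MLFP, each fixpoint variable occurs only positively in its iterating formula.
- In LocMMFP, each quantifier ranges within a bounded distance from the variable of the innermost enclosing fixpoint, or from the free variable if there is no such fixpoint.
- MMFP(GML⁻) is built from unary predicates using Boolean connectives, fixpoints, and the modalities $\Diamond_R^{\ge m}\varphi$, which say that at least $m$ neighbours in direction $R$ satisfy $\varphi$.

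The *two-way graded μ-calculus* is the fragment of MMFP(GML⁻) with positive fixpoints. We write $\mu U.\varphi$ and $\nu U.\varphi$ for least and greatest fixpoints, and $\Diamond_R$ for $\Diamond_R^{\ge1}$. We freely use Ehrenfeucht–Fraïssé games for FOL and MSO (Libkin 2004).

**Correspondence between GNNs and Logics.** A RecGNN repeats a message-passing layer until the classification stabilises. A GSGNN repeats it a number of times determined by the size of the input. We need only the following facts about them.

**Theorem 1** (Pflueger, Tena Cucala, and Kostylev 2024, Theorem 3 and Corollaries 4 and 5). *A classifier is realised by a RecGNN exactly when it is bisimulation-invariant. The classifiers realised by both a RecGNN and a LocMMFP formula are exactly those of MMFP(GML⁻). The latter statement also holds for GSGNNs.*

**Unravellings.** Each edge $(a,b)\in R^{\mathfrak A}$ gives two mutually inverse *darts*, $(a,R,b)$ and $(b,\bar R,a)$. A walk along darts is *reduced* if no dart is immediately followed by its inverse.

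The *unravelling* $T(\mathfrak A,a)$ is the $\sigma$-structure whose elements are the finite reduced walks from $a$. A walk carries the unary predicates of its endpoint, and its extension by a dart of direction $R$ is its neighbour in direction $R$. The map sending each walk to its endpoint is a covering. For an MSO formula $\psi(x)$, we write $\mathfrak A,a\Vdash\psi$ if $\psi$ holds at the empty walk in $T(\mathfrak A,a)$.

**Theorem 2** (Walukiewicz 2002; Janin and Lenzi 2001). *On rooted, unordered trees with finitely many labels and arbitrary branching, every MSO property of the root is defined by a formula of the graded μ-calculus whose modalities refer only to children.*

## Regular Classifiers and Activation

We first define the class against which we prove our lower bound, and show that it contains the obvious candidates for an improved characterisation.

**Definition 1.** *A classifier $f$ is* regular *if there is an MSO formula $\psi(x)$ such that, for all finite $\mathfrak A$ and $a\in A$, we have $a\in f(\mathfrak A)$ exactly when $\mathfrak A,a\Vdash\psi$.*

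**Proposition 1.** *An MMFP(GML⁻) formula realises a regular classifier in each of the following cases:*

1. *its iterating formulas are monotone on all countable structures, as holds in the two-way graded μ-calculus;*
2. *none of its fixpoints occurs inside another.*

*Proof.* In the first case, the formula has a semantics on all countable structures, and this semantics is MSO-definable. Taking preimages under a covering commutes with the connectives, the modalities, and arbitrary unions, and hence with the stages of each fixpoint. So the formula has the same value at $a$ and at the root of $T(\mathfrak A,a)$.

In the second case, an iterating formula $\varphi(U)$ fails to be monotone exactly when the fixpoint-free formula $\varphi(U)\wedge\neg\varphi(U\vee U')$ is satisfiable. Every satisfiable formula of two-way graded modal logic has a finite model (Tobies 2001). So the first case applies. ∎

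We now define our classifier, over a unary predicate $C$ and binary predicates $S$ and $W$.

**Definition 2.** *Let $X$ be a set of elements of a finite structure $\mathfrak A$. An element of $X$* branches *if it has at least two $S$-successors in $X$. It* fires in $X$ *if it lies on an $S$-cycle within $X$, or if an $S$-path within $X$, possibly of length zero, leads from it to a branching element.*

*The set $\mathsf{Activation}(\mathfrak A)$ is the least $X$ that contains $C^{\mathfrak A}$ and all $W$-successors of elements that fire in $X$.*

Firing is monotone in $X$, so this least set exists. Although the definition mentions cycles, it can be expressed by modal formulas. Let

$$
\begin{aligned}
\mathit{br}&=U\wedge\Diamond_S^{\ge2}U,\\
\alpha&=\mu Z.\,\big(\mathit{br}\vee(U\wedge\Diamond_S Z)\big),\\
\beta&=\nu Z.\,\big(U\wedge\neg\mathit{br}\wedge\Diamond_{\bar S}Z\big),\\
\Phi&=\mu U.\,\big(C\vee\Diamond_{\bar W}(\alpha\vee\beta)\big).
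\end{aligned}
$$

**Lemma 1.** *If $U$ is interpreted as $X$ in a finite structure, then $\alpha\vee\beta$ holds exactly at the elements that fire in $X$. Hence $\Phi$ is an MMFP(GML⁻) formula that realises* Activation.

*Proof.* The formula $\alpha$ says that a branching element is reachable within $X$.

Let $Z$ be the set defined by $\beta$, and choose an $S$-predecessor $p(z)\in Z$ for each $z\in Z$. No element of $Z$ branches, so $p$ is injective. Since $Z$ is finite, $p$ is a permutation. Thus every element of $Z$ lies on a cycle within $X$.

Conversely, suppose that $a$ lies on a cycle within $X$ and that $\alpha$ fails at $a$. Then no element of the cycle branches, so $\beta$ holds on the whole cycle. ∎

Finiteness is essential in this proof. The following example shows why, and it drives our lower bound.

**Example 1.** Let $\Gamma$ and $\hat\Gamma$ be the digraphs with the following edges, where $t\in\mathbb Z$:

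$$
\begin{aligned}
\Gamma:&\quad p\to p,\quad p\to m,\quad m\to q,\quad q\to q;\\
\hat\Gamma:&\quad p_t\to p_{t+1},\quad p_t\to m_t,\quad m_t\to q_t,\quad q_t\to q_{t+1}.
\end{aligned}
$$

Forgetting indices is a covering from $\hat\Gamma$ to $\Gamma$. The set

$$\Lambda=\{\ldots,p_{-1},p_0,m_0,q_0,q_1,\ldots\}$$

induces a two-way infinite path. Read the edges as $S$. If $U$ is $\Lambda$, then $\beta$ holds at $m_0$. If $U$ is the whole of $\hat\Gamma$, then neither $\alpha$ nor $\beta$ holds there.

## Activation and Unravellings

Example 1 concerns only the iterating formula, and its fixpoint might still have a better-behaved definition. In this section, we rule this out.

**Theorem 3.** *The classifier* Activation *is not regular.*

Given an MSO formula, we will transform a negative instance into a positive one by steps that the formula cannot detect. We use two kinds of steps.

**Definition 3.** *We write $(\mathfrak A,a)\sim_k(\mathfrak B,b)$ if $\mathfrak A\uplus\mathfrak B$ has a finite colouring in which $a$ and $b$ have the same colour, and any two elements of the same colour*

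- *satisfy the same unary predicates, and*
- *have, for each direction and colour, either equally many neighbours of that colour or at least $k$ each.*

*A* pendant *is a finite rooted substructure whose only connection to the rest of the structure is one $W$-edge, leading from its root to an outside element called its* anchor.

The second part of the next lemma is an instance of the composition method, which is also central to work on bisimulation-invariant MSO in the finite (Blumensath and Wolf 2020; Colcombet, Doumane, and Kuperberg 2025).

**Lemma 2.** *For each MSO formula $\psi(x)$, there are a number $k\ge2$ and an equivalence $\approx$ of finite index on finite rooted structures such that neither of the following changes whether $\mathfrak A,a\Vdash\psi$:*

1. *passing to $(\mathfrak B,b)$ with $(\mathfrak A,a)\sim_k(\mathfrak B,b)$;*
2. *replacing a possibly infinite family of disjoint pendants, which contain neither $a$ nor each other's anchors, by $\approx$-equivalent ones.*

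*Proof.* Let $K(\mathfrak A)$ be the digraph whose nodes are the elements and darts of $\mathfrak A$. The successors of an element are the darts starting there. The successors of a dart are the darts starting at its end, except for its inverse. Label each element by its unary predicates, and each dart by its direction and the unary predicates of its end.

The structure $T(\mathfrak A,a)$ is definable in the tree of paths of $K(\mathfrak A)$ from $a$. The graded μ-calculus does not distinguish a digraph from its tree of paths. So Theorem 2 gives a formula $\theta$ such that $\mathfrak A,a\Vdash\psi$ exactly when $\theta$ holds at $a$ in $K(\mathfrak A)$.

For the first claim, let $k\ge 2$ exceed all numbers in the modalities of $\theta$. Extend a colouring $\kappa$ as in Definition 3 by giving each dart $(c,R,d)$ the colour $(\kappa(c),R,\kappa(d))$. This colour determines the colour of the inverse dart. Hence equally coloured nodes of $K(\mathfrak A\uplus\mathfrak B)$ have the same label and, for each colour, either equally many successors or at least $k-1$ each. Unions of colour classes are therefore closed under all operations in $\theta$, so $\theta$ defines such a union.

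For the second claim, let $I(\mathfrak A)$ consist of the elements with their unary predicates and the darts with their directions, where each dart is linked to its start and to its inverse. The digraph $K(\mathfrak A)$ is FOL-definable in $I(\mathfrak A)$. So $\theta$ translates into an MSO formula over $I(\mathfrak A)$, of some rank $\ell$.

Let $\mathfrak D\approx\mathfrak D'$ if $I(\mathfrak D)$ and $I(\mathfrak D')$, with their roots named, agree on MSO sentences of rank $\ell$. In the $\ell$-round MSO game before and after the replacement, Duplicator copies moves outside the pendants and follows a winning strategy within each pair of pendants. This wins, because the only tuple crossing the boundary of a pendant links its root to a dart of the connecting edge. ∎

For the rest of the section, fix $\psi$ and the corresponding $k$ and $\approx$.

**The positive instances.** We define finite rooted structures $\mathfrak D_0,\mathfrak D_1,\ldots$ recursively. The structure $\mathfrak D_0$ is a single element in $C$ with an $S$-loop.

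A *plan* is a digraph whose arcs are labelled by natural numbers. Suppose that $\mathfrak D_i$ is defined for every label $i$ of a plan $H$. We build a structure $M(H)$ as follows.

- Take $k$ disjoint copies of $H$, with vertex set $V$ and arc set $L$. The *core* of $M(H)$ consists of the *vertices* $V$, the *arcs* $L$, and the *blanks* $V\times V$. A blank $(u,v)$ is said to go from $u$ to $v$.
- A core element is in $C$ exactly when it is a vertex.
- Each arc or blank $e$ from $u$ to $v$ has the edges $S(u,e)$ and $S(e,v)$.
- Each arc labelled $i$ is the anchor of a fresh pendant copy of $\mathfrak D_i$.

For $n\ge1$, let $O$ be the directed cycle with $n$ arcs, labelled $0,\ldots,n-1$. Let $P_i$ be the directed path obtained from $O$ by deleting arc $i$, and let

$$H_n=O\uplus P_0\uplus\cdots\uplus P_{n-1}.$$

The structure $\mathfrak D_n$ is $M(H_n)$ with a $W$-edge added for every ordered pair of core elements. Its root is a vertex on a copy of $O$.

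Since $\approx$ has finite index, there are $j<n$ with

$$\mathfrak D_j\approx\mathfrak D_n.$$

We fix these numbers. Intuitively, $\psi$ cannot tell an arc activated by $\mathfrak D_j$ from a blank, which is activated by $\mathfrak D_n$ itself.

**The negative instance.** For $\Delta\in\{\Gamma,\hat\Gamma\}$, let the plan $H_\Delta$ consist of

- the paths $P_0,\ldots,P_{n-1}$;
- a further copy of $P_j$, called a *block*, for each node of $\Delta$;
- for each edge $g\to g'$ of $\Delta$, an arc labelled $j$, called a *connector*, from the last vertex of block $g$ to the first vertex of block $g'$.

Call a core element of $M(H_\Delta)$ *hot* if it is a vertex or arc of a $p$-block or $q$-block, or a connector from a $p$-block to a $p$-block or from a $q$-block to a $q$-block. All other core elements, including all blanks, are *cold*.

Take $M(H_\Delta)$ together with a disjoint copy of $\mathfrak D_n$, called the *sink*. Add $W$-edges from every cold element to every core element of $M(H_\Delta)$, and from every hot element to every core element of the sink. Call the result $\mathfrak B$ when $\Delta=\Gamma$, and $\hat{\mathfrak B}$ when $\Delta=\hat\Gamma$. Note that $\mathfrak B$ is finite.

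**Lemma 3.** *Every core element of $\mathfrak D_n$ is in $\mathsf{Activation}(\mathfrak D_n)$. No blank of $M(H_\Gamma)$ is in $\mathsf{Activation}(\mathfrak B)$.*

*Proof.* Let $Y=\mathsf{Activation}(\mathfrak D_n)$. We show by induction on $i\le n$ that the root of each copy of $\mathfrak D_i$ in the construction of $\mathfrak D_n$ fires in $Y$. This is immediate for $i=0$. For $i>0$, the vertices of the copy are in $C$, and its arcs are in $Y$ by induction. So its root lies on an $S$-cycle within $Y$. For $i=n$, the $W$-edges from the root now put the whole core into $Y$.

Next, let $X$ contain all elements of $\mathfrak B$ except the blanks of $M(H_\Gamma)$. No $S$-edge leaves the core of $M(H_\Gamma)$, and within $X$ this core consists of $k$ subdivided copies of $H_\Gamma$. Their cycles contain only hot elements. Their only branching elements are the last vertices of the $p$-blocks, which no cold element reaches. Thus no cold element fires in $X$. The omitted blanks are outside $C$ and have only cold $W$-predecessors. Hence $X$ satisfies the closure conditions of Definition 2. ∎

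We now connect the two instances, starting with the passage to $\hat{\mathfrak B}$. Fix a blank $\hat b$ of $M(H_{\hat\Gamma})$.

**Lemma 4.** *There is a blank $b$ of $M(H_\Gamma)$ with $(\mathfrak B,b)\sim_k(\hat{\mathfrak B},\hat b)$.*

*Proof.* In both structures, colour each vertex and arc of $M(H_\Delta)$ by its image in $H_\Gamma$, and each blank by the pair of colours of its endpoints. Colour each element of a pendant at such an arc by the colour of the arc and its own position in the pendant. Colour each element of the sink by its position in the sink.

The projection from $H_{\hat\Gamma}$ to $H_\Gamma$ preserves labels and is bijective on the incoming and on the outgoing arcs of each vertex. So the numbers of $S$-neighbours between vertices and arcs agree exactly. A blank has one $S$-predecessor and one $S$-successor, whose colours are determined by its own. A vertex of colour $u$ has at least $k$ outgoing blanks of each colour $(u,v)$, and at least $k$ incoming blanks of each colour $(v,u)$.

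The added $W$-edges join entire colour classes completely. Each of these classes has at least $k$ elements in both structures, or exactly one in both. The remaining edges lie within the sink or the pendants, or join a pendant to its anchor, and their counts agree exactly. It remains to choose $b$ with the colour of $\hat b$. ∎

Recall the path $\Lambda$ from Example 1. Call a connector of $\hat{\mathfrak B}$ *spare* unless both of its blocks correspond to nodes of $\Lambda$. Obtain $\mathfrak B^*$ from $\hat{\mathfrak B}$ by replacing the pendant $\mathfrak D_j$ at each spare connector by $\mathfrak D_n$.

**Lemma 5.** *There is a blank $d$ of $M(H_n)$ with $(\mathfrak B^*,\hat b)\sim_k(\mathfrak D_n,d)$.*

*Proof.* In $\mathfrak D_n$, colour each vertex and arc of the core by its original in $H_n$, and each blank by the pair of colours of its endpoints. Call these the *core colours*. Colour each element of a pendant at a core arc by the colour of the arc and its own position in the pendant. The neighbours of elements with core colours are then described completely as follows.

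(i) An element coloured by a vertex $u$ is in $C$. For each arc of $H_n$ leaving or entering $u$, it has exactly one $S$-successor or $S$-predecessor, respectively, of that colour. For every vertex $v$, it also has at least $k$ $S$-successors coloured $(u,v)$ and at least $k$ $S$-predecessors coloured $(v,u)$.

(ii) An element coloured by an arc from $u$ to $v$, or by the pair $(u,v)$, is outside $C$. It has one $S$-predecessor, coloured $u$, and one $S$-successor, coloured $v$.

(iii) Each element with a core colour has at least $k$ $W$-predecessors and at least $k$ $W$-successors of every core colour. If its colour is an arc labelled $i$, it also anchors one copy of $\mathfrak D_i$, coloured as above. It has no other $W$-neighbours.

We colour $\mathfrak B^*$ so that the same description applies.

- The paths $P_i$ are coloured by themselves.
- Blocks in $\Lambda$ are coloured by the corresponding vertices and arcs of $O$. Connectors between them are coloured by arc $j$ of $O$.
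- All other blocks are coloured by the component $P_j$ of $H_n$.
- Blanks *and spare connectors* are coloured by the pairs of colours of their endpoints.
- The sink and the newly inserted copies of $\mathfrak D_n$ are coloured exactly as $\mathfrak D_n$ is. The unchanged pendants are coloured by anchor colour and position.

Each block in $\Lambda$ has exactly one incoming and one outgoing connector that is not spare, and the other blocks have none. Thus the counts for arc colours in (i) are correct. Every vertex colour occurs at least $k$ times, so the blanks supply the required neighbours with pair colours. Spare connectors only increase counts that are already at least $k$. This proves (i), and (ii) is immediate.

For (iii), observe that every core colour occurs on at least $k$ *cold* elements. The colours from $O$ occur on the $k$ copies of block $m_0$ and of the connector from $p_0$ to $m_0$. The colours from $P_i$ occur on the copies of $P_i$, and all pair colours occur on blanks. So every core element of $M(H_{\hat\Gamma})$ has the required $W$-predecessors, and every cold element has the required $W$-successors. Hot elements find theirs in the sink.

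Core elements of the sink and of the inserted copies have the required $W$-neighbours within their own copy. Every $W$-edge entering or leaving such a copy joins two elements with core colours, so it only increases counts that are already at least $k$. In particular, all $W$-neighbours of a spare connector have core colours, as is required of a blank. The elements with arc colours have kept their pendants. This proves (iii).

Finally, the neighbours of an element with a non-core colour are determined by that colour in the same way in both structures. We choose $d$ with the colour of $\hat b$. ∎

*Proof of Theorem 3.* Suppose that $\psi$ witnesses the regularity of Activation. By Lemmas 2, 4, and 5,

$$
\mathfrak B,b\Vdash\psi
\iff\hat{\mathfrak B},\hat b\Vdash\psi
\iff\mathfrak B^*,\hat b\Vdash\psi
\iff\mathfrak D_n,d\Vdash\psi,
$$

where the middle step uses $\mathfrak D_j\approx\mathfrak D_n$. The structures $\mathfrak B$ and $\mathfrak D_n$ are finite. So, by Lemma 3, the first statement is false and the last is true, a contradiction. ∎

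Together with Theorem 1, Proposition 1, and Lemma 1, this gives our first separation.

**Corollary 1.** *The classifier* Activation *is realised by a RecGNN, by a GSGNN, and by a LocMMFP formula. It is not realised by any formula of the two-way graded μ-calculus, nor by any MMFP(GML⁻) formula whose iterating formulas are monotone on all countable structures.*

## Activation and Positive Fixpoints

An MLFP formula can inspect short cycles and quantify over the whole structure, so Theorem 3 does not apply to it directly. In this section, we show that these abilities do not help.

**Theorem 4.** *Every bisimulation-invariant classifier realised by a formula of (parameter-free) MLFP is regular.*

We use the standard presentation of nested fixpoints by equations (Arnold and Niwiński 2001). A *system* consists of equations $U_i=\varphi_i(x)$, for $1\le i\le m$, where each $\varphi_i$ is an FOL formula positive in all of $U_1,\ldots,U_m$. The indices carry distinct priorities. The *solution* takes least fixpoints for odd priorities and greatest fixpoints for even ones, with higher priorities outermost.

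Every unary MLFP formula is equivalent to the first component of a system. This is where the absence of parameters is used. Conversely, each component of a system is definable in MLFP, and hence in MSO, uniformly over all structures. A system is *$r$-local* if all quantifiers in each $\varphi_i(x)$ are restricted to balls of radius at most $r$ around $x$.

Solutions of monotone equations $X_i=F_i(\bar X)$ over subsets of a finite set are described by a determined game (Baldan et al. 2019). At position $(i,a)$, Verifier chooses $\bar X$ with $a\in F_i(\bar X)$. Falsifier then chooses a position $(i',a')$ with $a'\in X_{i'}$. A player who cannot move loses, and Verifier wins an infinite play if the highest priority seen infinitely often is even. She wins from $(i,a)$ exactly when $a$ belongs to component $i$ of the solution.

**Lemma 6.** *Let $\bar F(\bar X,\bar X')$ be monotone in both arguments, which range over tuples of subsets of a finite set. If $\bar Y$ is the solution of $\bar X=\bar F(\bar X,\bar X)$, then it is also the solution of $\bar X=\bar F(\bar X,\bar Y)$ with the same priorities.*

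*Proof.* By monotonicity, in the first game we may let Verifier choose two tuples with $a\in F_i(\bar X,\bar X')$, and let Falsifier pick from either. In the second game she does the same subject to $\bar X'\subseteq\bar Y$, and he must pick from $\bar X$.

A winning strategy for Verifier in the first game offers only positions in $\bar Y$, so it is legal and winning in the second. A winning strategy for Falsifier in the first game never picks a position in $\bar Y$, so it too is legal and winning in the second. ∎

We can now remove global quantification. A formula is *invariant under disjoint unions* on a class $\mathcal K$ if its value at $a\in A$ is the same in $\mathfrak A$ and $\mathfrak A\uplus\mathfrak B$, for all $\mathfrak A,\mathfrak B\in\mathcal K$. The use of many disjoint copies in the following proof is due to Otto (2004).

**Lemma 7.** *Let $\mathcal K$ be a class of finite structures closed under disjoint unions. Every unary MLFP formula that is invariant under disjoint unions on $\mathcal K$ is equivalent on $\mathcal K$ to the first component of an $r$-local system, for some $r$.*

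*Proof.* Write the formula as a system $\bar\varphi$ of quantifier rank at most $q\ge1$. Let $\mathfrak M^+$ denote the expansion of a structure $\mathfrak M$ by the solution. Since the solution is MSO-definable, there is $Q$ such that the rank-$Q$ MSO type of $\mathfrak M$ determines the rank-$q$ FOL type of $\mathfrak M^+$.

The rank-$Q$ types of members of $\mathcal K$ form a finite commutative semigroup under disjoint union. Choose $N>q$ such that, for every $\mathfrak A\in\mathcal K$, the union $N\mathfrak A$ of $N$ copies has the same type as $2N\mathfrak A$. Let $\mathfrak E$ consist of $N$ copies of one representative of each type. Then $\mathfrak E\uplus N\mathfrak A$ has the same type as $\mathfrak E$, for all $\mathfrak A\in\mathcal K$.

Consider structures $\mathfrak G,\mathfrak F$ that also interpret $\bar U$, and let $a\in G$. In the *restricted evaluation* of $\varphi_i(a)$ on $\mathfrak G\uplus\mathfrak F$, a quantifier at nesting depth $t\ge1$ ranges over $F$ and over the elements of $G$ within distance $t2^q$ of $a$. This evaluation has two properties.

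(a) *Its result depends on $\mathfrak F$ only through its rank-$q$ FOL type.* Indeed, Duplicator can copy the moves in $\mathfrak G$ and follow a winning strategy on the other part.

(b) *If $\mathfrak F=q\mathfrak G\uplus\mathfrak F_0$, it agrees with ordinary evaluation.* To see this, consider the $q$-round game with ordinary moves on one side and restricted moves on the other, starting with $a$ pebbled on both. Duplicator copies moves in $\mathfrak F_0$. She answers an element of a copy of $\mathfrak G$ by the same element in a copy chosen as follows, where $s$ rounds remain after the move. If the element is within distance $2^s$ of an earlier pebble, she uses the copy containing that pebble's partner. Otherwise she uses an unpebbled copy in $\mathfrak F$. Her answers respect the restrictions. By induction, two pebbles are within distance $2^s$ on one side exactly when they are on the other. For $s=0$, this gives a partial isomorphism.

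Let $\chi_i(x)$ express the restricted evaluation with $\mathfrak F=\mathfrak E^+$, as a formula over $\mathfrak G$. It is obtained by expanding quantification over the finite set $E$ into conjunctions and disjunctions, and evaluating the atoms that mention elements of $E$. Then $\bar\chi$ is positive in $\bar U$ and is $r$-local for $r=q2^q$. We give it the priorities of $\bar\varphi$.

Fix $\mathfrak A\in\mathcal K$, and let $\mathfrak M=\mathfrak E\uplus N\mathfrak A$. All stages of $\bar\varphi$ on $\mathfrak M$ are invariant under permutations of the $N$ copies. We identify such invariant sets with subsets of $E\uplus A$. Define $F_i(\bar X,\bar X')$ to contain

- each $e\in E$ such that $\varphi_i(e)$ holds in $(\mathfrak M,\bar X')$, and
- each $a\in A$ such that the restricted evaluation of $\varphi_i(a)$ succeeds with $\mathfrak G=(\mathfrak A,\bar X)$ and $\mathfrak F=(\mathfrak E\uplus(N-1)\mathfrak A,\bar X')$.

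These maps are monotone. By (b), the equations $\bar X=\bar F(\bar X,\bar X)$ are those of $\bar\varphi$ on $\mathfrak M$. Let $\bar Y$ be their solution.

For $\bar X'=\bar Y$, the structure $\mathfrak F$ has the same rank-$q$ type as $\mathfrak M^+$, because $N-1\ge q$. It therefore has the same rank-$q$ type as $\mathfrak E^+$. By (a), the set $F_i(\bar X,\bar Y)\cap A$ is the one defined by $\chi_i$ in $(\mathfrak A,\bar X)$. Lemma 6 now shows that the restriction of $\bar Y$ to $A$ is the solution of $\bar\chi$ on $\mathfrak A$. By invariance under disjoint unions, its first component is the set defined in $\mathfrak A$ by the original formula. ∎

*Proof of Theorem 4.* A bisimulation-invariant classifier $f$ is invariant under disjoint unions. So Lemma 7 gives an $r$-local system $\bar\chi$ for $f$.

Let $\mathfrak A$ be finite and $a\in A$. We use a standard covering without short cycles (see Otto 2004). Free groups are residually finite, so the free group on the edges of $\mathfrak A$ has a finite quotient $J$ in which no non-empty reduced word of length at most $2r+1$ is trivial. Let $\mathfrak A'$ have universe $A\times J$, with unary predicates inherited from $\mathfrak A$. For each $R$-edge $e$ from $c$ to $d$, give it the $R$-edges from $(c,g)$ to $(d,ge)$, for all $g\in J$.

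The projection to $\mathfrak A$ is a covering. Hence, for $a'=(a,1)$, the classifier $f$ has the same value at $a$ and $a'$, and $T(\mathfrak A,a)\cong T(\mathfrak A',a')$.

The structure $\mathfrak A'$ has no non-empty closed reduced walk of length at most $2r+1$. So the endpoint map from $T(\mathfrak A',a')$ to $\mathfrak A'$ sends each ball of radius $r$ isomorphically onto a ball of radius $r$. Taking preimages under this map thus commutes with each $\chi_i$. It also commutes with arbitrary unions and intersections, and hence with the nested fixpoints.

Therefore $a\in f(\mathfrak A)$ exactly when the first component of $\bar\chi$ holds at the root of $T(\mathfrak A,a)$. This is an MSO condition independent of $\mathfrak A$. ∎

Combining Theorems 3 and 4, we obtain our second separation.

**Corollary 2.** *Over finite structures of signature $\{C,S,W\}$, the classifiers realised by both a RecGNN and an MLFP formula form a proper subset of those of MMFP(GML⁻). In particular, parameter-free MMFP is strictly more expressive than parameter-free MLFP.*

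*Proof.* By Theorem 1 and Lemma 7, such a classifier is given by a local system. Writing the system as nested fixpoints gives a LocMMFP formula, so Theorem 1 yields the inclusion. Activation is bisimulation-invariant and not regular, so it has no MLFP definition by Theorem 4. ∎

Finally, we show that the separation does not depend on directed or coloured edges. An *undirected graph* is a structure with unary predicates and one symmetric, irreflexive binary relation $E$.

**Theorem 5.** *There is an MMFP(GML⁻) formula over $E$ and six unary predicates that is not equivalent, on finite undirected graphs, to any formula of (parameter-free) MLFP.*

*Proof.* Encode a $\{C,S,W\}$-structure $\mathfrak A$ as an undirected graph $G(\mathfrak A)$. Keep its elements and the predicate $C$, and mark these elements with a new predicate $N$. For $R\in\{S,W\}$, replace each $R$-edge $(a,b)$ by a path $a,t,h,b$, where the fresh nodes $t$ and $h$ carry new predicates $T_R$ and $H_R$. Put

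$$
t_R=T_R\wedge\Diamond_E^{=1}H_R\wedge\Diamond_{\bar E}^{=1}N,
\qquad
h_R=H_R\wedge\Diamond_{\bar E}^{=1}T_R\wedge\Diamond_E^{=1}N.
$$

In an arbitrary structure, symmetric or not, call an $E$-path $a,t,h,b$ an *$R$-link* if its nodes satisfy $N,t_R,h_R,N$, respectively. A link is determined by either of its middle nodes. Obtain $\Phi'$ from $\Phi$ by the substitutions

$$
\begin{aligned}
\Diamond_R^{\ge m}\theta&\ \mapsto\ N\wedge\Diamond_E^{\ge m}\big(t_R\wedge\Diamond_E(h_R\wedge\Diamond_E(N\wedge\theta))\big),\\
\Diamond_{\bar R}^{\ge m}\theta&\ \mapsto\ N\wedge\Diamond_{\bar E}^{\ge m}\big(h_R\wedge\Diamond_{\bar E}(t_R\wedge\Diamond_{\bar E}(N\wedge\theta))\big).
\end{aligned}
$$

Thus $\Phi'$ evaluates $\Phi$ on the multigraph of links. The proof of Lemma 1 applies to multigraphs when branching is counted by links. So $\Phi'$ belongs to MMFP(GML⁻), and it defines $\mathsf{Activation}(\mathfrak A)$ in $G(\mathfrak A)$.

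Suppose that $\Phi'$ has an MLFP equivalent on finite undirected graphs. By Lemma 7, it is equivalent on this class to an $r$-local system $\bar\chi$. Given $(\mathfrak A,a)$, take $(\mathfrak A',a')$ as in the proof of Theorem 4. The induced covering from $G(T(\mathfrak A',a'))$ to $G(\mathfrak A')$ is again an isomorphism on balls of radius $r$. Hence $a\in\mathsf{Activation}(\mathfrak A)$ exactly when $\bar\chi$ accepts the root of $G(T(\mathfrak A,a))$.

This condition is MSO-definable in $T(\mathfrak A,a)$: each edge of a rooted tree, together with its two subdivision nodes, can be represented by its endpoint farther from the root. So Activation would be regular, contradicting Theorem 3. ∎

## Conclusion

We have shown that monotonicity on finite structures is an essential part of the characterisation of RecGNNs and GSGNNs by MMFP(GML⁻). Replacing it by positivity, or by monotonicity on all countable structures, loses classifiers. Neither MSO on unravellings nor parameter-free MLFP recovers them.

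Our arguments leave two questions open. First, Activation has a positive definition once fixpoints may take first-order parameters, since a parameter allows one to test for a cycle directly. We do not know whether this holds for all of MMFP(GML⁻). Second, the structures in our lower bound have degrees that depend on the formula being refuted, and we have not established the separation for a fixed degree bound.
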